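# Outlasting Green Silence: Nonparametric identification of Markov carbon emissions under strategic disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of the carbon emitted by firms that do not disclose rest on normality, exclusion restrictions or functional forms. We show that a long panel can replace all three. We assume that emissions follow a Markov process with unknown, time-varying transitions, and that disclosure neither affects nor anticipates future shocks. Disclosure may otherwise depend in an unknown way on current emissions and on the whole past. If every firm discloses with probability at least $\pi$ each year, an unbounded panel identifies the law of emissions, including those of silent firms, when a memory rate of the process exceeds $1-\pi$. Below this threshold, some strategies defeat identification. For autoregressions with any positive coefficient up to one, and for diffusions with bounded drift, left-tail conditions allow us to impose the floor on low emitters only, provided that every emission level is sometimes disclosed. The serially correlated Heckman model with adverse selection is thus identified among all Markov models with such a floor. Under the uniform floor, we also give explicit bounds for finite panels and, outside two boundary cases, the minimax estimation rate for homogeneous finite-state chains.

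**Keywords:** carbon emissions, sample selection, nonignorable missing data, nonparametric identification.
**JEL Classification:** C14, C23, C24, D82, Q54.

# 1 Introduction

Most firm-level carbon figures were never reported by the firms. In the data of Chen, Lioui and Scaillet (2025), hereafter CLS, about two thirds are vendor estimates. CLS argue that firms keep quiet when the estimate flatters them, and call this *green silence*. They correct for it with a high-dimensional version of Heckman (1979), and find a carbon tax shortfall of \$2.65 billion. Any such figure depends on the mean emissions of the firms that do not disclose. CLS point out in their Section 5.4 that this mean is not nonparametrically identified in their setting. They extrapolate it from a normal model, one year at a time.

The obstacle is well known. A single cross-section gives the worst-case bounds of Manski (1989). Without an excluded variable, a linear outcome equation yields bounds on slopes (Honoré and Hu (2020)), and point identifies them if selection is nonlinear (Pan and Zhang (2024), Kim and Lee (2025)). Tail arguments also identify covariate effects (D'Haultfœuille and Maurel (2013)). Slopes, however, do not tell us the level of hidden emissions.

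We exploit the fact that silence often ends. A firm that discloses today reveals something about what it emitted last year. The difficulty is that the firm chooses the date, and that we must learn the dynamics of emissions from the same selected data. By timing its reports, a firm can make a transitory process look permanent. We ask when a panel can see through every such strategy.

We assume that emissions are Markov and do not react to disclosure, and we require a floor on the probability of disclosure. We specify no selection equation. We obtain four results.

i) *Finite panels.* Suppose that all firms disclose with probability at least $\pi$. Two models that fit the same data must nearly agree on what a silent firm's current emissions predict about its future. The gap shrinks by the factor $1-\pi$ for each further year of data (Theorem 1).

ii) *A threshold.* Under the same floor, an unbounded panel identifies the transitions, the hidden emissions and the disclosure probabilities when a memory rate of emissions exceeds $1-\pi$. When the memory rate is below $1-\pi$, an explicit range of strategies defeats identification (Theorem 2).

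iii) *Green silence.* High emitters may be almost sure to stay silent, so a uniform floor can fail. We show that a floor for low emitters suffices for two nonparametric families of dynamics, as long as every level is sometimes disclosed. The families are autoregressions with coefficients in $(0,1]$ and diffusions with bounded drift, both under left-tail conditions (Theorem 3). In the Gaussian model with adverse selection, arbitrarily weak positive serial correlation identifies the whole hidden distribution. Normality is not imposed on the competing models.

iv) *Estimation.* For a homogeneous finite-state chain that retains a fraction $\rho$ of any difference between distributions each year, we find the minimax rate under the uniform floor. In long panels it is root-$N$ if $1-\pi<\rho^2$, and a slower power if $\rho^2<1-\pi<\rho$ (Theorem 4).

Earlier panel solutions restrict selection or add data. Hirano et al. (2001) use refreshment samples, Baltagi et al. (2023) study linear panel estimators, and Korteweg and Sorensen (2010) fit a parametric dynamic selection model. The closest nonparametric results use other outcomes as shadow variables, under a completeness condition (D'Haultfœuille (2010), Li et al. (2023); see Díaz (2026) for longitudinal data). In Li et al. (2023), the missingness of an outcome may depend on its own value but not on the other outcomes. That excludes a firm which compares its emissions with the figure it last published, as in the theory of Kremer et al. (2024). We allow such dependence and assume the Markov property instead, so neither model contains the other.

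Our tools have precedents in probability. We use the exponential martingales of Wald (1944), a Doeblin-type contraction, and a construction in the spirit of the maximal coupling of Griffeath (1975). Hansen et al. (1998) identify diffusions through eigenfunctions under exogenous sampling. Forghani and Mallahi-Karai (2016) and Ben-Ari and Forghani (2019) compare the harmonic functions of a chain with those of the same chain seen along stopping times. Kwaśnicki (2020) proves, without tail conditions, that the ladder process determines a nondegenerate random walk. This corresponds to one known disclosure rule. To our knowledge, identification has not been established when both the transitions and a history-dependent rule are unknown and nonparametric.

Section 2 presents the model. Section 3 gives the finite-panel bounds, Section 4 the identification theorems, and Section 5 the estimator. Section 6 concludes. All proofs are in the Appendix.

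# 2 A Markov model of emissions and disclosure

## 2.1 Model setup

In year $t=0,1,\dots$, a firm has emissions $Y_t$, in levels or in logarithms, with values in a Borel set $\mathsf Y\subseteq\mathbb R$. It discloses if $D_t=1$. We observe its *record* $O_t=(D_s,D_sY_s)_{s\le t}$. By convention, $Y_{-1}$ and $O_{-1}$ are constants and $D_{-1}=1$.

The assumptions and results of Sections 2 to 4 may be read conditionally on the path of observed firm characteristics. These can have any dimension and can enter emissions and disclosure in any way.

**Assumption 1 (Markov emissions).** *For each $t\ge0$, the law of $Y_t$ given $(Y_s,D_s)_{s<t}$ is $P_t(Y_{t-1},\cdot)$, for some transition kernel $P_t$.*

The kernel $P_0$ is the initial distribution. We write $P_{t,T}=P_{t+1}\cdots P_T$, so that $P_{t,T}\varphi(y)=\mathsf E[\varphi(Y_T)\mid Y_t=y]$. Assumption 1 is substantive. It excludes an effect of disclosure on later emissions, and disclosure based on foreknowledge of shocks. It also generally excludes unobserved fixed effects and transitory reporting errors.

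The disclosure *hazard* is

$$\lambda_t(o,y)=\mathsf P(D_t=1\mid O_{t-1}=o,\,Y_t=y).$$

The firm may act on its hidden past, on private costs, and on a vendor estimate built from its record. The hazard averages over whatever we do not condition on.

**Assumption 2 (Disclosure floor).** *There are $\pi\in(0,1)$ and a Borel set $\mathsf C\subseteq\mathsf Y$ such that, for all $t$: (a) $\mathsf P(D_t=1\mid Y_t)>0$ almost surely; (b) $\lambda_t(o,y)\ge\pi$ for all $o$ and all $y\in\mathsf C$.*

We call $(P_t,\lambda_t)_{t\ge0}$ a *structure*, and denote by $\mathcal M(\pi,\mathsf C)$ the structures that satisfy both assumptions. We put $\kappa=1-\pi$ and study two classes:

$$\mathcal M(\pi)=\mathcal M(\pi,\mathsf Y),\qquad \mathcal G=\bigcup_{\pi\in(0,1),\ \bar y\in\mathbb R}\mathcal M\big(\pi,(-\infty,\bar y]\big).$$

The class $\mathcal G$, for which $\mathsf Y=\mathbb R$, describes green silence. Clean firms have some chance of speaking, and the analyst need not know $\pi$ or $\bar y$. The hazard of dirty firms may vanish arbitrarily fast as their emissions grow.

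## 2.2 Identification issues

A structure determines the law of $(O_t,Y_t)$ recursively. Indeed, $P_t$ takes the law of $(O_{t-1},Y_{t-1})$ to that of $(O_{t-1},Y_t)$, and $\lambda_t$ takes the latter to that of $(O_t,Y_t)$. We therefore lose nothing by generating the data as follows: draw $Y_t$ from $P_t(Y_{t-1},\cdot)$, and then draw $D_t$ with success probability $\lambda_t(O_{t-1},Y_t)$. We use $\mathsf P$ for the resulting probability and for the structure. Under $\mathsf P$,

$$(O_{-1},Y_{-1}),\ (O_{-1},Y_0),\ (O_0,Y_0),\ (O_0,Y_1),\ \dots\quad\text{is a Markov chain.}\tag{1}$$

We say that $\mathsf P$ is *identified* in a class if every $\mathsf P'$ in the class with the same law of $O_T$ for all $T$ also has the same law of the process $(Y_t)$ and of each pair $(O_t,Y_t)$. The hazards and the distribution of emissions of every silent firm, given its record, are then identified too.

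It suffices to show that $P'_t=P_t$ almost everywhere for all $t$. By induction, the two laws of $(O_{t-1},Y_t)$ then agree. Their parts on $\{D_t=1\}$ are observed, so their parts on $\{D_t=0\}$ agree as well.

Assumption 2(b) cannot simply be dropped. Let emissions be independent and uniform on $K$ values. Let the firm disclose in year 0, and afterwards only when it returns to its published value. The records have the same law as if emissions were constant and later disclosure were random with probability $1/K$.

# 3 Bounds from a finite panel

Our first result compares two structures that fit the same data. We write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

**Theorem 1 (Finite-panel bounds).** *Let $\mathsf P,\mathsf P'\in\mathcal M(\pi)$ give the same law to $O_T$. Let $\mathsf E|\varphi(Y_T)|<\infty$ and $u_t=P_{t,T}\varphi$. For $0\le t<T$, almost everywhere,*

$$\big|\mathsf E'[u_t(Y_t)\mid O_t]-\mathsf E[u_t(Y_t)\mid O_t]\big|\le\kappa^{T-t}\min\Big\{\operatorname{osc}\varphi,\ \frac{2}{\pi^2}\,\mathsf E\big[|\varphi(Y_T)|\ \big|\ O_t\big]\Big\},\tag{2}$$

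$$\big|P'_tu_t-P_tu_t\big|\le\kappa^{T-t+1}\min\Big\{\operatorname{osc}\varphi,\ \frac{2}{\pi^2}\,P_{t-1,T}|\varphi|\Big\}.\tag{3}$$

The two structures can have different transitions in every year, and need not be close.

The idea is as follows. Choose a function of the final record that is an unbiased forecast of $\varphi(Y_T)$ under $\mathsf P$. Its conditional expectation under $\mathsf P'$ must equal $u_t(Y_t)$ whenever the firm discloses, because it is then observable. When the firm is silent, it may depend on the record in some other way. Each year, however, a disclosure erases that dependence with probability at least $\pi$.

**Corollary 1.** *Let $\mathsf P,\mathsf P'$ be as in Theorem 1, and let $0\le t<T$. Suppose that emissions are integrable under $\mathsf P$, and that $\mathsf E[Y_{s+1}\mid Y_s]=\alpha_s+\rho Y_s$ for all $s\ge0$, with $\rho>0$. Then*

$$\mathsf E\,\big|\mathsf E'[Y_t\mid O_t]-\mathsf E[Y_t\mid O_t]\big|\le\Big(\frac{\kappa}{\rho}\Big)^{T-t}\min\Big\{\sup\mathsf Y-\inf\mathsf Y,\ \frac{2}{\pi^2}\,\mathsf E|Y_T|\Big\}.$$

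If $\rho>1-\pi$ and $\sup_T\mathsf E|Y_T|<\infty$, an unbounded panel therefore identifies the mean emissions of silent firms in $\mathcal M(\pi)$. The competing structures need not be linear. For example, with $\pi=0.25$ and $\rho=0.95$, ten further years reduce the error to less than a tenth of the range of emissions. Manski's bound for a silent firm is the whole range.

# 4 Identification under strategic disclosure

## 4.1 Memory against silence

We measure how fast emissions forget. Take a year $t\ge0$ and a bounded variable $F=f(Y_{t-1},Y_t)$ that is not almost surely zero. For $T\ge t$, let $F_T=\mathsf E[F\mid Y_{t-1},Y_T]$. The *memory rate* is

$$\mathsf m=\inf_{t,\,f}\ \limsup_{T\to\infty}\ \|F_T\|_\infty^{1/T}\ \in[0,1].\tag{4}$$

It depends only on the transitions. Bounded completeness would ask that $F_T$ not vanish. The memory rate asks how slowly it fades.

For nondegenerate independent emissions, $\mathsf m=0$. For a homogeneous finite chain with positive transition and initial probabilities, $\mathsf m$ is the smallest modulus of an eigenvalue of the transition matrix $P$. In that case, $\|F_T\|_\infty$ is comparable to the largest of finitely many norms $\|vP^{T-t}\|$, and any nonzero row vector $v$ can arise.

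**Theorem 2 (Identification threshold).** *Let $\mathsf P\in\mathcal M(\pi)$.*

*(i) If $\mathsf m>1-\pi$, then $\mathsf P$ is identified in $\mathcal M(\pi)$, whatever its hazards.*

*(ii) If its hazards lie in an interval $[\pi_1,\pi_2]\subset(\pi,1-\mathsf m)$, then $\mathsf P$ is not identified in $\mathcal M(\pi)$. Some structure in $\mathcal M(\pi)$ gives the same law to all records and a different law to the emissions of silent firms.*

*(iii) If its hazards lie in an interval $[\pi_1,\pi_2]\subset(\pi,1)$ and $Y_0$ is not constant, then for no finite $T$ does the law of $O_T$ determine the law of $Y_0$ in $\mathcal M(\pi)$.*

Emissions can thus be recovered when their memory outlasts silence. Hazards as in (ii) exist whenever $\mathsf m<1-\pi$, and they include purely random disclosure. Part (iii) shows that point identification requires an unbounded panel.

## 4.2 Identification under green silence

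We now remove the floor for high emitters. Let

$$Y_t=\Lambda_t(\epsilon_t),\tag{5}$$

where each $\Lambda_t$ is an increasing bijection of $\mathbb R$, and $\inf_t\Lambda_t^{-1}(y)>-\infty$ for every $y$. The leading case is $\Lambda_t(e)=m_t+e$ with a bounded sequence $m_t$, such as the kernel regression function of CLS. We consider two families of latent dynamics.

**Condition 1 (Autoregression).** *We have $\epsilon_0=\xi_0$ and $\epsilon_t=\rho_t\epsilon_{t-1}+\xi_t$, with $0<\rho_t\le1$ and independent shocks $\xi_t$. For all $s>0$, $\mathsf Ee^{-s\xi_t}<\infty$. For all $a>0$, $\inf_t\mathsf P(\xi_t<-a)>0$.*

**Condition 2 (Diffusion).** *The variables $\epsilon_t$ are the values at integer times of a solution of $d\epsilon=\mu(\epsilon)\,dt+dB$, where $B$ is a Brownian motion independent of $\epsilon_0$, and $\mu$ is bounded and Lipschitz. For some $c$ and all $s>0$, $\mathsf Ee^{-s\epsilon_0}\le ce^{cs^2}$.*

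The transformations, coefficients, shock distributions and drift are all unknown. The tail restrictions concern only the left tail.

**Theorem 3 (Identification under green silence).** *Let $\mathsf P\in\mathcal G$ satisfy (5) and either Condition 1 or Condition 2. Then $\mathsf P$ is identified in the whole class $\mathcal G$.*

The conditions apply only to the true structure. A competing structure may have arbitrary Markov transitions. Together with Theorem 2(ii), the theorem also shows that $\mathsf m=1$ for both families.

The proof uses martingales that put nearly all their weight on firms that become clean and stay clean. Such firms cannot remain silent for long, so these martingales are identified. Under either condition, there are enough of them to determine each transition kernel, including its right tail.

**Corollary 2 (The Heckman model).** *Let $Y_t=m_t+\epsilon_t$ and $D_t=\mathbf 1(z_t+\theta\epsilon_t+\upsilon_t>0)$, where the sequences $m_t,z_t$ are bounded and $\theta\le0$. Let $\epsilon_t$ be a nondegenerate stationary Gaussian autoregression of order one with coefficient $\rho\in[0,1)$. Let the $\upsilon_t$ be i.i.d. nondegenerate normal variables, independent of $(\epsilon_t)$. This structure is identified in $\mathcal G$ if and only if $\rho>0$.*

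Each cross-section here is the selection model of CLS, with the sign of selection that they find. With positive serial correlation, no other member of $\mathcal G$ reproduces the panel. Neither normality nor the probit form is needed for identification.

Theorem 3 relies on rare events, so it does not promise precise estimates. Corollary 1 and the next section use a uniform floor and do not rely on tails.

# 5 Estimation of hidden emissions

We take $K\ge2$ emission classes, $\mathsf Y=\{1,\dots,K\}$, and no characteristics. We write $\|\cdot\|$ for the $\ell^1$ norm of a row vector, and for the largest $\ell^1$ norm of a row of a matrix. For $\rho\in(0,1)$, let

$$\mathcal P_\rho=\big\{Q\text{ stochastic}:\ \|vQ\|\ge\rho\|v\|\text{ whenever }v\mathbf 1=0\big\}.$$

A year of such transitions retains at least a fraction $\rho$ of the distance between any two distributions. These matrices are invertible.

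Fix $\underline\nu\in(0,1/K)$. Let $\mathcal S$ consist of the structures in $\mathcal M(\pi)$ such that $P_t=P\in\mathcal P_\rho$ for $t\ge1$, and $\mathsf P(Y_0=x)\ge\underline\nu$ for all $x$. The matrix $P$ and the hazards are unknown. We observe $O_T$ for $N$ independent firms. The target is the hidden distribution

$$\vartheta(x)=\mathsf P(D_0=0,\ Y_0=x).$$

Let $\tau=\min\{t\ge1:D_t=1\}$, and define the observable matrices and row vectors

$$A_k(x,z)=\mathsf P(\tau=k,Y_k=z\mid D_0=1,Y_0=x),\qquad\mathbf a_k(z)=\mathsf P(D_0=0,\tau=k,Y_k=z).$$

The estimator runs each disclosure backwards to year 0.

---

**Algorithm 1: Backcasting hidden emissions**

**Input:** $N$ records $O_T$, and the bound $\rho$.

**1** For $k\le T$, compute the sample frequencies $\hat A_k$ and $\hat{\mathbf a}_k$. Set a row to zero if no firm meets its conditioning event.

**2** Choose $\hat P$ to minimise $\big\|I-\sum_{k=1}^T\hat A_kQ^{-k}\big\|$ over $Q\in\mathcal P_\rho$.

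**3** Compute $\hat\vartheta=\sum_{k=1}^T\hat{\mathbf a}_k\hat P^{-k}$.

**Output:** $\hat P$ and $\hat\vartheta$.

---

The algorithm does not estimate the hazards and does not use $\pi$.

**Theorem 4 (Minimax rate).** *Suppose that $\kappa<\rho$ and $\kappa\ne\rho^2$, and let $\gamma=1-\log\rho/\log\kappa$. For all $N,T\ge1$,*

$$\inf_{\tilde\vartheta}\ \sup_{\mathsf P\in\mathcal S}\ \mathsf E\|\tilde\vartheta-\vartheta\|\ \asymp\ N^{-1/2}+N^{-\gamma}+(\kappa/\rho)^T,\tag{6}$$

*with constants that depend only on $K,\pi,\rho,\underline\nu$. Algorithm 1 attains this rate, and $\mathsf E\|\hat P-P\|$ obeys the same upper bound. If $\kappa>\rho$, the minimax risk is bounded away from zero uniformly in $N$ and $T$.*

We have $\gamma>1/2$ exactly when $\kappa<\rho^2$. In that case, a panel whose length is a sufficiently large multiple of $\log N$ gives the same rate as full disclosure.

# 6 Concluding thoughts

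A single cross-section does not reveal the emissions of silent firms. A panel can do so without a model of the disclosure decision, provided that emissions are Markov, do not react to disclosure, and have enough memory relative to the disclosure floor.

The results suggest a use for random reporting mandates. Suppose that a regulator draws a fraction $\pi$ of firms each year and publishes their figures. This guarantees the floor. Even if the published data do not say which reports were compelled, Corollary 1 shows that later reports narrow the error in today's imputations.

Several questions remain open. We do not settle the boundary $\mathsf m=1-\pi$ in Theorem 2, or the cases $\kappa\in\{\rho^2,\rho\}$ in Theorem 4. We give no estimation rate under Theorem 3 or with high-dimensional characteristics. We have not applied the method to data, where the absence of feedback from disclosure to abatement would be the main assumption to defend.

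# Appendix: Proof of theorems

The letter $c$ denotes a finite positive constant that may change from line to line. In Lemmas 1 and 2, $\mathsf P,\mathsf P'\in\mathcal M(\pi,\mathsf C)$ give the same law to $O_T$.

**Lemma 1 (Comparison).**

*(a) For $t\le T$, the two laws of $Y_t$ have the same null sets. "Almost everywhere" (a.e.) refers to these.*

*(b) If $\varphi\ge0$ vanishes outside $\mathsf C$ and $-1\le t<T$, then*

$$\pi\,\mathsf E'[\varphi(Y_T)\mid O_t]\le\mathsf E[\varphi(Y_T)\mid O_t],\qquad\pi P'_{t,T}\varphi\le P_{t,T}\varphi\quad\text{a.e.}$$

*(c) For $0\le t\le T$ and a.e. $y$, we have $\pi P'_t(y,\cdot)\le P_t(y,\cdot)$ on the Borel subsets of $\mathsf C$.*

*Proof.* By Assumption 2(a), both laws of $Y_t$ are equivalent to the observed measure $\mathsf P(D_t=1,Y_t\in\cdot)$. This gives (a). Since $D_T\varphi(Y_T)$ is a function of the record,

$$\pi\,\mathsf E'[\varphi(Y_T)\mid O_t]\le\mathsf E'[D_T\varphi(Y_T)\mid O_t]=\mathsf E[D_T\varphi(Y_T)\mid O_t]\le\mathsf E[\varphi(Y_T)\mid O_t].$$

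On $\{D_t=1\}$, this reads $\pi P'_{t,T}\varphi(Y_t)\le P_{t,T}\varphi(Y_t)$. Assumption 2(a) extends it to a.e. value of $Y_t$. For (c), apply (b) with horizon $t$ to the indicators of a countable algebra generating the Borel subsets of $\mathsf C$. $\square$

**Lemma 2 (Contraction).** *Let $\mathsf E|\varphi(Y_T)|<\infty$, $u_t=P_{t,T}\varphi$ and $p=\pi\mathbf 1_{\mathsf C}$. Let $W$ be an integrable function of $O_T$ with $\mathsf E[W\mid O_{T-1}]=\mathsf E[\varphi(Y_T)\mid O_{T-1}]$. Suppose that $\varphi(Y_T)$ and $\mathsf E'[W\mid O_{T-1},Y_T]$ both lie between two $\mathsf P'$-integrable variables $\bar a^-_T(Y_T)\le\bar a^+_T(Y_T)$. For $-1\le t<T$, put*

$$w_t(y)=\mathsf E'\Big[(\bar a_T^+-\bar a_T^-)(Y_T)\prod_{k=t+1}^{T-1}\big(1-p(Y_k)\big)\ \Big|\ Y_t=y\Big].$$

*Then, for $0\le t<T$, almost everywhere,*

$$|P'_tu_t-P_tu_t|\le w_{t-1},\qquad\big|\mathsf E'[u_t(Y_t)\mid O_t]-\mathsf E[u_t(Y_t)\mid O_t]\big|\le\mathsf E'[w_t(Y_t)\mid O_t].$$

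*Proof.* Let $V_t=\mathsf E'[W\mid O_t,Y_t]$ and $\bar V_t=\mathsf E'[W\mid O_{t-1},Y_t]$. By (1),

$$V_{t-1}=\mathsf E'[\bar V_t\mid O_{t-1},Y_{t-1}],\qquad\bar V_t=\mathsf E'[V_t\mid O_{t-1},Y_t].$$

The records have the same law, so for $t<T$,

$$\mathsf E'[V_t\mid O_t]=\mathsf E'[W\mid O_t]=\mathsf E[W\mid O_t]=\mathsf E[u_t(Y_t)\mid O_t].\tag{7}$$

On $\{D_t=1\}$, the record contains $Y_t$. Hence

$$V_t=u_t(Y_t)\quad\text{on }\{D_t=1\},\qquad-1\le t<T.\tag{8}$$

Define backwards from $T$

$$a^\pm_{t-1}=P'_t\bar a^\pm_t,\qquad\bar a^\pm_{t-1}=p\,u_{t-1}+(1-p)\,a^\pm_{t-1}.$$

Then $a_t^+-a_t^-=w_t$. We claim that $\bar V_t$ and $u_t(Y_t)$ lie in $[\bar a^-_t(Y_t),\bar a^+_t(Y_t)]$, $\mathsf P'$-almost surely. This holds for $t=T$ by assumption.

Suppose that it holds for $t$. Taking expectations given $(O_{t-1},Y_{t-1})$ shows that

$$V_{t-1}\ \text{ and }\ P'_tu_t(Y_{t-1})\quad\text{lie in }[a^-_{t-1}(Y_{t-1}),\,a^+_{t-1}(Y_{t-1})].\tag{9}$$

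By (8), (9) and Assumption 2(a),

$$a^-_{t-1}\le u_{t-1}\le a^+_{t-1}\quad\text{a.e.}\tag{10}$$

If $t\ge1$, split $\bar V_{t-1}$ according to the value of $D_{t-1}$. Using (8), (9), (10) and $\lambda'_{t-1}\ge p$, and omitting arguments, we get

$$\bar V_{t-1}\le\lambda'_{t-1}u_{t-1}+(1-\lambda'_{t-1})a^+_{t-1}\le p\,u_{t-1}+(1-p)a^+_{t-1}=\bar a^+_{t-1}.$$

The lower bound is symmetric. Also $\bar a^-_{t-1}\le u_{t-1}\le\bar a^+_{t-1}$ by (10). This proves the claim.

Since $u_{t-1}=P_tu_t$, the first conclusion follows from (9) and (10). They also give $|V_t-u_t(Y_t)|\le w_t(Y_t)$. Together with (7), this is the second conclusion. $\square$

We use two choices of $W$.

*Choice A.* Let $\varphi$ be bounded and $\mathsf C=\mathsf Y$. Take $W=\mathsf E[\varphi(Y_T)\mid O_T]$. It equals $\varphi(Y_T)$ on $\{D_T=1\}$, and always lies between $\inf\varphi$ and $\sup\varphi$. We may thus take $\bar a_T^-=\pi\varphi+\kappa\inf\varphi$ and $\bar a_T^+=\pi\varphi+\kappa\sup\varphi$. This gives $w_t=\kappa^{T-t}\operatorname{osc}\varphi$.

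*Choice B.* Let $\varphi\ge0$ vanish outside $\mathsf C$. Take $W=D_T\varphi(Y_T)/\lambda_T(O_{T-1},Y_T)$, with $0/0=0$. Then $\mathsf E'[W\mid O_{T-1},Y_T]=\varphi\lambda'_T/\lambda_T$. We may thus take $\bar a_T^-=\pi\varphi$ and $\bar a^+_T=\varphi/\pi$, which are integrable by Lemma 1. Their difference is at most $2\kappa\varphi/\pi$.

*Proof of Theorem 1 and Corollary 1.* Choice A gives the bounds with $\operatorname{osc}\varphi$. For $\varphi\ge0$, Choice B gives $w_t\le2\pi^{-1}\kappa^{T-t}P'_{t,T}\varphi$. Lemma 1(b) then gives the other bounds in (2) and (3). For general $\varphi$, add the bounds for its positive and negative parts. For the corollary, take $\varphi(y)=y$ in (2). Then $u_t(y)$ is a constant plus $\rho^{T-t}y$. $\square$

*Proof of Theorem 2.* (i) Let $\mathsf P'\in\mathcal M(\pi)$ give the same law to all records, and fix $t$. By Lemma 1(c), $P'_t(y,dz)=(1+f(y,z))P_t(y,dz)$ for a.e. $y$, with $f$ bounded and jointly measurable. Put $F=f(Y_{t-1},Y_t)$. For $T>t$ and bounded $\varphi$,

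$$(P'_tu_t-P_tu_t)(Y_{t-1})=\mathsf E[F\varphi(Y_T)\mid Y_{t-1}]=\mathsf E[F_T\,\varphi(Y_T)\mid Y_{t-1}].$$

Applying (3) to indicators gives

$$\big|\mathsf E[F_T;\,(Y_{t-1},Y_T)\in B]\big|\le2\pi^{-2}\kappa^{T-t+1}\,\mathsf P\big((Y_{t-1},Y_T)\in B\big)$$

for all rectangles $B$, and hence for all Borel sets $B$. Thus $\|F_T\|_\infty\le2\pi^{-2}\kappa^{T-t+1}$. Since $\mathsf m>\kappa$, definition (4) forces $F=0$. So $P'_t=P_t$ a.e., which suffices by Section 2.2.

(ii) Since $\mathsf m<1-\pi_2$, there are $t$ and a bounded nonzero $F=f(Y_{t-1},Y_t)$ such that

$$\|F_n\|_\infty\le c\,(1-\pi_2)^{n-t}\quad\text{for all }n\ge t.\tag{11}$$

Letting $n\to\infty$ in $\mathsf E[F\mid Y_{t-1}]=\mathsf E[F_n\mid Y_{t-1}]$ shows that $\mathsf E[F\mid Y_{t-1}]=0$. For small $\delta>0$, $P'_t=(1+\delta f)P_t$ is therefore a transition kernel, after a change on a null set. We keep all other kernels.

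For $n\ge t$, let $E_n$ be the event that the firm is silent in years $t,\dots,n-1$, with $E_t$ the sure event. On $E_n$ we identify $O_{n-1}$ with $O_{t-1}$. Define the measures

$$g_n=\mathsf P\big(E_n,\ (O_{t-1},Y_n)\in\cdot\big),\qquad d_n=\mathsf E\big[F;\ (O_{t-1},Y_n)\in\cdot\big].$$

The Markov property gives $\mathsf E[F\mid O_{t-1},Y_{t-1},Y_n]=F_n$. Given $O_{t-1}$ and the entire emission path, $E_n$ has probability at least $(1-\pi_2)^{n-t}$. Hence, by (11),

$$|d_n|\le\|F_n\|_\infty\,\mathsf P\big((O_{t-1},Y_n)\in\cdot\big)\le c\,g_n.$$

So $d_n=e_ng_n$ with $|e_n|\le c$, uniformly in $n$. Put $\lambda'_n=\lambda_n/(1+\delta e_n)$ on $E_n$ for $n\ge t$, and keep all other hazards. For small $\delta$, the new hazards lie in $[\pi,1]$.

We claim that the $\mathsf P'$-law of $(O_{n-1},Y_n)$ equals its $\mathsf P$-law outside $E_n$, and equals $g_n+\delta d_n$ on $E_n$. This holds for $n=t$. If it holds for $n$, the part of $E_n$ with $D_n=1$ has measure

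$$\lambda'_n(1+\delta e_n)g_n=\lambda_ng_n,$$

as under $\mathsf P$. The silent part has measure $(1-\lambda_n)g_n+\delta d_n$. The kernel $P_{n+1}$ carries it to $g_{n+1}+\delta d_{n+1}$, which proves the claim.

The marginal of $d_n$ on records vanishes, because $\mathsf E[F\mid O_{t-1}]=0$. All records therefore have the same law under $\mathsf P$ and $\mathsf P'$. The laws of $(O_t,Y_t)$ on $\{D_t=0\}$ differ by $\delta d_t$. This measure is nonzero. Indeed, $D_{t-1}\operatorname{sign}F$ is a function of $(O_{t-1},Y_t)$, and its integral against $d_t$ is $\mathsf E[D_{t-1}|F|]>0$.

(iii) Use the same construction with $t=0$ and any bounded nonzero $F=f(Y_0)$ with mean zero, changing hazards only up to year $T$. Bound (11) is needed only for $n\le T$, where it holds for large enough $c$. $\square$

**Lemma 3 (Martingales carried by clean firms).** *Let $\mathsf C=(-\infty,\bar y]$, and let $\mathsf P,\mathsf P'\in\mathcal M(\pi,\mathsf C)$ give the same law to all records. Let $h_t$, $t\ge-1$, be finite nonnegative functions with $P_th_t=h_{t-1}$. Put $\eta_t=\sup_{y>\bar y}h_t(y)$. If $\sum_{t\ge0}\eta_t<\infty$, then $P'_th_t=P_th_t$ a.e. for all $t\ge0$.*

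*Proof.* Fix $t\le j<T$, and use Choice B with $\varphi=h_T\mathbf 1_{\mathsf C}$. We have $h_k-\eta_T\le u_k\le h_k$ for $k\le T$. Lemma 2 therefore gives

$$|P'_th_t-P_th_t|\le\eta_T+w_{t-1}.$$

According to whether or not $Y_j,\dots,Y_{T-1}$ all lie in $\mathsf C$,

$$\prod_{k=t}^{T-1}\big(1-p(Y_k)\big)\le\kappa^{T-j}+\sum_{k=j}^{T-1}\mathbf 1(Y_k>\bar y).$$

By Lemma 1(b), $P'_{k,T}\varphi\le h_k/\pi$ a.e. Conditioning on $Y_k$ gives

$$\mathsf E'\big[\mathbf 1(Y_k>\bar y)\,\varphi(Y_T)\mid Y_{t-1}\big]\le\eta_k/\pi.$$

Consequently,

$$w_{t-1}\le\frac{2}{\pi^2}\Big(\kappa^{T-j}h_{t-1}+\sum_{k\ge j}\eta_k\Big)\quad\text{a.e.}$$

Let $T\to\infty$, and then $j\to\infty$. $\square$

*Proof of Theorem 3.* Let $\mathsf P'\in\mathcal G$ give the same law to all records. Taking the smaller floor and the smaller cutoff, we may assume that both structures lie in $\mathcal M(\pi,(-\infty,\bar y])$. By (5), there is $b>0$ such that $Y_t>\bar y$ implies $\epsilon_t>-b$, for all $t$. We show that $P'_t=P_t$ a.e.

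*Under Condition 1.* Let $M_t(s)=\mathsf Ee^{-s\xi_t}$. We have $M_t(s)\ge e^{s(b+1)}\inf_k\mathsf P(\xi_k<-b-1)$. So there is $s^*>0$ such that $M_t(s)\ge2e^{sb}$ for all $t$ and all $s\ge s^*$. For $s\ge s^*$, put $s_0=s$ and $s_t=s/(\rho_1\cdots\rho_t)\ge s^*$. Define

$$h_{-1}=1,\qquad h_t(Y_t)=\frac{e^{-s_t\epsilon_t}}{M_0(s_0)\cdots M_t(s_t)}.$$

Since $s_t\rho_t=s_{t-1}$, we have $P_th_t=h_{t-1}$. Moreover, $\eta_t\le2^{-(t+1)}$.

Apply Lemma 3 to all rational $s\ge s^*$. For a.e. $y$, the images of $P_t(y,\cdot)$ and $P'_t(y,\cdot)$ under $\Lambda_t^{-1}$ have equal and finite Laplace transforms on a dense subset of a half-line. By continuity and uniqueness of Laplace transforms, the two measures are equal.

*Under Condition 2.* Let $L=\frac12\partial^2+\mu\partial$. For $\zeta>0$, the equation $L\psi=\zeta\psi$ has a positive decreasing solution $\psi_\zeta$. Since the diffusion does not explode, every solution that is bounded near $+\infty$ is a multiple of $\psi_\zeta$ (Borodin and Salminen (2002), Chapter II).

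The function $\omega=\psi'_\zeta/\psi_\zeta\le0$ satisfies $\omega'=2\zeta-2\mu\omega-\omega^2$. If $\omega$ ever fell below $-2\|\mu\|_\infty-\sqrt{2\zeta}$, it would reach $-\infty$ at a finite point. So $\omega$ is bounded, and $\mathsf E\psi_\zeta(\epsilon_0)<\infty$. By Itô's formula and Novikov's criterion, $e^{-\zeta t}\psi_\zeta(\epsilon_t)$ is a martingale from every starting point. Lemma 3 thus applies to

$$h_{-1}=\mathsf E\psi_\zeta(\epsilon_0),\qquad h_t(Y_t)=e^{-\zeta t}\psi_\zeta(\epsilon_t),$$

for which $\eta_t\le e^{-\zeta t}\psi_\zeta(-b)$.

Fix $t$, and let $\Delta$ be the image of $P'_t(y,\cdot)-P_t(y,\cdot)$ under $\Lambda_t^{-1}$. For a.e. $y$,

$$\int\psi_\zeta\,d\Delta=0\ \text{ for all rational }\zeta>0,\qquad\int e^{-sz}\,|\Delta|(dz)\le ce^{cs^2}\ \text{ for all }s>0.\tag{12}$$

The first statement is Lemma 3. For the second, the true kernel satisfies such a bound, by Condition 2 if $t=0$ and by boundedness of the drift if $t\ge1$. Lemma 1(c) transfers it to $P'_t$ on $\mathsf C$. Outside $\mathsf C$, we have $e^{-sz}\le e^{sb}$.

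It remains to show that (12) implies $\Delta=0$. Let $v$ be continuous with support in $[-a,a]$. We solve $(\zeta-L)k=v$ in two ways.

First, for $\zeta\in\mathbb C$, let $k_\zeta$ be the solution that vanishes on $[a,\infty)$. It is entire in $\zeta$. With $q=1+|\zeta|^{1/2}$, Gronwall's inequality applied to $(qk_\zeta,k'_\zeta)$ gives $|k_\zeta(z)|\le ce^{cq(a-z)}$ for $z\le a$. By (12), the function

$$H(\zeta)=\int k_\zeta\,d\Delta$$

is entire, and $|H(\zeta)|\le ce^{c|\zeta|}$.

Second, let $\Sigma=\{\zeta:\operatorname{Re}\zeta\ge-|\operatorname{Im}\zeta|,\ |\zeta|\ge r_0\}$. Let $R_\zeta$ be convolution with $(2\zeta)^{-1/2}e^{-\sqrt{2\zeta}\,|z|}$, which inverts $\zeta-\frac12\partial^2$. On $\Sigma$, the operators $R_\zeta$ and $\partial R_\zeta$ on bounded continuous functions have norms at most $c/|\zeta|$ and $c/|\zeta|^{1/2}$. For large $r_0$, the series

$$\tilde k_\zeta=R_\zeta\sum_{j\ge0}(\mu\,\partial R_\zeta)^jv$$

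therefore converges and solves the same equation. It is analytic in $\zeta$ and satisfies $\|\tilde k_\zeta\|_\infty\le c/|\zeta|$ on $\Sigma$. Also, $\zeta\tilde k_\zeta\to v$ uniformly as $\zeta\to+\infty$.

For rational $\zeta>r_0$, the difference $\tilde k_\zeta-k_\zeta$ solves the homogeneous equation and is bounded near $+\infty$. It is thus a multiple of $\psi_\zeta$, and (12) gives $H(\zeta)=\int\tilde k_\zeta\,d\Delta$. By analytic continuation, this holds on all of $\Sigma$. Hence $|H(\zeta)|\le c/|\zeta|$ there.

Apart from a bounded set, the complement of $\Sigma$ is a sector whose opening is a right angle. The Phragmén–Lindelöf principle states that an entire function of exponential type which is bounded on the sides of such a sector is bounded inside it. So $H$ is bounded on $\mathbb C$, and $H\equiv0$ by Liouville's theorem. Finally,

$$\int v\,d\Delta=\lim_{\zeta\to+\infty}\zeta H(\zeta)=0.$$

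As $v$ was arbitrary, $\Delta=0$. $\square$

*Proof of Corollary 2.* The hazard is a probit function, positive and nonincreasing in $Y_t$. Since $m_t$ and $z_t$ are bounded, the structure lies in $\mathcal G$. If $\rho>0$, Condition 1 holds and Theorem 3 applies.

If $\rho=0$, choose a bounded, compactly supported $f$ such that $f(Y_0)$ has mean zero and is not almost surely zero. Replace $P_0$ by $(1+\delta f)P_0$ and $\lambda_0$ by $\lambda_0/(1+\delta f)$. For small $\delta$, this is another structure in $\mathcal G$ with the same law of $O_0$. Later years are independent of year 0 under both structures, so all records have the same law. $\square$

*Proof of Theorem 4.* Constants now depend only on $K,\pi,\rho,\underline\nu$. Write $r=\kappa/\rho$, and let $\mathcal R$ be the right side of (6). We assume $r<1$ until the last step.

*Step 1: inverse transitions.* Let $Q\in\mathcal P_\rho$. If $vQ=0$, then $v\mathbf 1=0$, and so $v=0$. Thus $Q$ is invertible, and $Q^{-1}\mathbf 1=\mathbf 1$. It follows that $\|vQ^{-k}\|\le\rho^{-k}\|v\|$ whenever $v\mathbf 1=0$. Subtracting a stationary distribution of $Q$ from each unit vector gives $\|Q^{-k}\|\le3\rho^{-k}$.

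*Step 2: global stability.* Let $G_k(x,z)=\mathsf P(\tau>k,Y_k=z\mid D_0=1,Y_0=x)$. Then

$$G_0=I,\qquad A_k=G_{k-1}P-G_k,\qquad0\le G_k\le\kappa G_{k-1}P$$

entrywise. In particular, $\|G_k\|\le\kappa^k$ and $\|A_k\|\le\kappa^{k-1}$, so all series below converge absolutely. Rearranging,

$$\Psi(Q):=I-\sum_{k\ge1}A_kQ^{-k}=\sum_{k\ge0}G_k(Q-P)Q^{-k-1}.$$

Thus $\Psi(P)=0$. Let $Z=\sum_{k\ge0}\kappa^kP^k(Q-P)Q^{-k-1}$. Its rows sum to zero, and

$$(Q-P)Q^{-1}=Z-\kappa PZQ^{-1}.$$

This gives $\|Q-P\|\le2\|Z\|$. Substituting it into $\Psi$ gives

$$\Psi(Q)=Z-\sum_{k\ge1}B_kZQ^{-k},\qquad B_k=\kappa G_{k-1}P-G_k\ge0.$$

The sum $\sum_k\kappa^{-k}B_k\mathbf 1$ telescopes and is at most $\mathbf 1$. Hence $\sum_k\rho^{-k}B_k\mathbf 1\le r\mathbf 1$. By Step 1,

$$\|\Psi(Q)\|\ge(1-r)\|Z\|\ge\tfrac12(1-r)\|Q-P\|.\tag{13}$$

*Step 3: upper bound.* A row of $A_k$ has mass at most $\kappa^{k-1}$. If it is estimated from $n$ firms, its expected $\ell^1$ error is at most

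$$\min\big\{2\kappa^{k-1},\ (2K\kappa^{k-1}/(n+1))^{1/2}\big\},$$

including when $n=0$. The count $n$ is binomial with success probability at least $\pi\underline\nu$, so $\mathsf E[1/(n+1)]\le1/(N\pi\underline\nu)$. The same reasoning applies to $\mathbf a_k$. Therefore

$$\mathsf E\|\hat A_k-A_k\|+\mathsf E\|\hat{\mathbf a}_k-\mathbf a_k\|\le c\min\{\kappa^k,\ (\kappa^k/N)^{1/2}\}.$$

Put

$$\mathcal E=r^T+\sum_{k\le T}\rho^{-k}\big(\|\hat A_k-A_k\|+\|\hat{\mathbf a}_k-\mathbf a_k\|\big).$$

Split the sum at $k=\log N/\log(1/\kappa)$. The later terms contribute at most $cN^{-\gamma}$ in expectation. The earlier terms contribute at most $cN^{-1/2}$ if $\kappa<\rho^2$, and at most $cN^{-\gamma}$ if $\kappa>\rho^2$. So $\mathsf E\mathcal E\le c\mathcal R$.

The criterion in Algorithm 1 is continuous on the compact set $\mathcal P_\rho$. By Step 1, it is uniformly within $c\mathcal E$ of $\|\Psi(Q)\|$. Since $\Psi(P)=0$, we get $\|\Psi(\hat P)\|\le c\mathcal E$. By (13), $\|\hat P-P\|\le c\mathcal E$.

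The vectors $\vartheta_k=\mathsf P(D_0=0,\tau>k,Y_k=\cdot)$ satisfy $\vartheta_0=\vartheta$, $\mathbf a_k=\vartheta_{k-1}P-\vartheta_k$ and $\|\vartheta_k\|\le\kappa^k$. Telescoping gives $\vartheta=\sum_{k\ge1}\mathbf a_kP^{-k}$. By Step 1,

$$\|\hat P^{-k}-P^{-k}\|\le9k\rho^{-k-1}\|\hat P-P\|.$$

Hence $\|\hat\vartheta-\vartheta\|\le c\mathcal E+c\|\hat P-P\|\sum_kkr^k\le c\mathcal E$.

*Step 4: lower bound.* We use Le Cam's two-point inequality. If two structures have targets at distance $d$, and the total variation distance between the samples is at most $1/2$, then the minimax risk is at least $d/8$.

Let $\nu$ be the uniform row vector, $P=\rho I+(1-\rho)\mathbf 1\nu\in\mathcal P_\rho$, and $f=(1,-1,0,\dots,0)$. With entrywise products, $(f\nu)P=\rho f\nu$.

Fix an integer $J\ge0$ and put $\beta=(1-r)/2$. For $0\le k\le J$, let

$$p_k=\pi+\kappa\beta r^{J-k},\qquad S_k=\prod_{j=0}^k(1-p_j),\qquad S_{-1}=1.$$

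Since $1-p_j=\kappa(1-\beta r^{J-j})$, we have $\kappa^{k+1}/2\le S_k\le\kappa^{k+1}$. Let $c_0=\min\{\kappa\beta/2,\ 1-K\underline\nu\}$, and put

$$\delta=c_0r^J,\qquad e_k=\delta\rho^k/S_{k-1}\le2c_0r^{J-k}.$$

Both structures have transition matrix $P$. The first has initial law $\nu$, and hazard $p_k$ in year $k\le J$ for firms that have never disclosed. The second has initial law $(1+\delta f)\nu$, and hazard $p_k/(1+e_kf)$ for those firms. All other hazards equal one. The choice of $c_0$ ensures that $\pi(1+e_k)\le p_k\le1-e_k$, so both structures lie in $\mathcal S$.

By induction, the firms that have not disclosed before year $k\le J$ have emission measure $S_{k-1}\nu$ under the first structure. Under the second, they have measure $(S_{k-1}+\delta\rho^kf)\nu$. The measure disclosed in year $k$ is $p_kS_{k-1}\nu$ under both. The laws of the records therefore agree, except on the event of silence through year $J$. That event has probability $S_J$ under both structures. The targets are at distance $2\delta/K$.

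With $J=T$, the samples have the same law, and the risk is at least $cr^T$. With $J=\lceil\log(2N)/\log(1/\kappa)\rceil$, their total variation distance is at most $NS_J\le1/2$, and the risk is at least $cN^{-\gamma}$.

For the remaining term, take constant hazard $\pi$, and initial laws $\nu$ and $(1+c_1N^{-1/2}f)\nu$ with $c_1$ small. Even for fully observed emissions, the Kullback–Leibler divergence between the samples is at most $c_1^2$. By Pinsker's inequality, the risk is at least $cN^{-1/2}$. This proves (6).

*Step 5: the case $\kappa>\rho$.* Take the same $P$, $\nu$ and $f$, with a constant hazard in $(\pi,1-\rho)$. For $F=f(Y_0)$, we have $\|F_n\|_\infty=\rho^n$, so (11) holds with $t=0$. For small $\delta$, the construction in Theorem 2(ii) gives two structures in $\mathcal S$ with the same law of all records. Their targets are at distance $2\delta/K$, whatever $N$ and $T$. $\square$
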